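\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{Majority representations of cones and applications to decision theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Call a cone $C$ in a real Fr\'echet space $X$ total if $C\cup(-C)=X$. We show that $X$ is nuclear if and only if every closed total cone has the form
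$$
C=\{x\in X:\mu(\{f\in X':f(x)<0\})\le 1/2\}
$$
for some Radon probability measure $\mu$ on the dual. If $X$ is not nuclear, then some closed total cone has no such form even when finitely additive measures, discontinuous functionals, and arbitrary quotas are allowed.

We deduce versions of McGarvey's theorem for complete, possibly intransitive, preferences over lotteries which satisfy the independence axiom. Over a separable metric space of prizes, all continuous preferences of this kind are majority relations of expected utility maximizers if and only if the space is finite. Over $[0,1]$, the representation holds under a Lipschitz condition relative to the metric dual to $C^{1,\theta}$, for every $\theta\in(0,1]$, and it fails for the Wasserstein metric, which is the case $\theta=0$.
\end{abstract}
\maketitle

\section{Introduction}

Leonetti and Principi \cite[Theorem 2.2]{LP} proved that every cone $C$ containing $0$ in a locally convex Hausdorff space $X$ can be written as
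\begin{equation}\label{eq:LP}
C=\{x\in X:\forall K\in\mathscr K,\ \exists y\in K,\ \la x,y\ra\ge0\}
\end{equation}
for some family $\mathscr K$ of subsets of the dual. This is an abstract form of the coalitional representation of Hara, Ok, and Riella \cite{HOR}. If the functionals are read as voters and the members of $\mathscr K$ as winning coalitions, then $x$ is accepted unless a winning coalition unanimously objects to it.

By \cite[Theorem 3.1]{LP}, such a cone $C\ne X$ satisfies $C\cup(-C)=X$ exactly when $\mathscr K$ can be chosen so that any two of its members meet. The most familiar family with this property consists of the majorities of an electorate. This suggests the following question: \emph{is every closed cone with $C\cup(-C)=X$ represented by the sets of measure greater than $1/2$, for some probability measure on the dual?}

Our main result, Theorem \ref{thm:main}, states that for a Fr\'echet space the answer is affirmative if and only if the space is nuclear. Moreover, in a nonnuclear Fr\'echet space the representation cannot be recovered by changing the quota, dropping countable additivity, or admitting discontinuous functionals.

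In Section \ref{sec:appl} we consider complete preferences over lotteries which satisfy the independence axiom, and we ask whether all of them are majority relations of populations of expected utility maximizers. The answer is affirmative:
\begin{enumerate}
\item for continuous preferences over a separable metric space of prizes, if and only if the space is finite (Theorem \ref{thm:finite});
\item for preferences over simple lotteries which are continuous on each finite-dimensional simplex, if and only if the set of prizes is countable (Theorem \ref{thm:simple});
\item for preferences over lotteries on $[0,1]$ which are Lipschitz relative to the metric dual to $C^{1,\theta}$, where $\theta\in[0,1]$, if and only if $\theta>0$ (Theorem \ref{thm:threshold}).
\end{enumerate}

The model for these statements is McGarvey's theorem \cite{McG} that every complete relation on a finite set is a majority relation; see \cite{NP} for its counterpart in judgement aggregation. A different problem is to decide whether a \emph{given} family of coalitions comes from weights, which is treated for finite electorates in \cite{TZ} and, recently, in \cite{MP}. Here only the cone is prescribed. Probability measures over expected utilities are studied in \cite{GP}, where the data are choice frequencies. In finite dimension, the share of voters who object to $x$ is the hemispherical transform of the electorate, and that case of our theorem can also be deduced from the inversion of this transform \cite{Rub}, cf.\ \cite{GK}. We know of no earlier answer in infinite dimension.

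The main difficulty lies in the negative results. A voting rule gives only inequalities, with no uniform margin, and a finitely additive electorate need not have any continuity. We use a cone whose boundary forces many exact ties, and extract from the electorate a Fourier--Stieltjes transform with prescribed support. A random walk estimate then bounds the volumes of sections of neighborhoods of $0$. Two ideas are borrowed here. Applying polynomials to Fourier transforms is classical in the theory of thin sets, see \cite{GM}, and the detection of nuclearity through volumes follows Banaszczyk \cite{Ban}.

\section{Main Results}\label{sec:main}

All spaces are real. Let $X$ be a locally convex Hausdorff space, let $Y$ be its topological dual with the weak$^\star$ topology, and let $X^\#$ be its algebraic dual. Unlike in \cite{LP}, the word ``closed'' refers to the given topology of $X$. A \emph{cone} is a nonempty set which is invariant under multiplication by positive scalars; it need not be convex. A cone $C$ is \emph{total} if $C\cup(-C)=X$. For $x\in X$, write
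$$
G_x:=\{y:\la x,y\ra<0\},
$$
where $y$ ranges over $Y$ or $X^\#$, according to the context. For a seminorm $p$, set $B_p:=\{x:p(x)<1\}$.

\begin{defi}\label{def:main}
A cone $C\subseteq X$ is a \emph{majority cone} if there is a Radon probability measure $\mu$ on $Y$ such that
$$
C=\{x\in X:\mu(G_x)\le1/2\}.
$$
It is \emph{weighted} if there are a finitely additive probability $\mu$ on the power set of $X^\#$ and reals $a,b,q$ such that
$$
C=\{x\in X:a\mu(G_x)+b\mu(G_{-x})\le q\}.
$$
\end{defi}

The first condition says that \eqref{eq:LP} holds with $\mathscr K=\{K\text{ Borel}:\mu(K)>1/2\}$. The second one includes every quota rule, for $(a,b)=(1,0)$, and relative majority, for $(a,b,q)=(1,-1,0)$. A finitely additive probability on an algebra of sets extends to the power set, so every majority cone is weighted.

\begin{thm}\label{thm:main}
Let $X$ be a Fr\'echet space. Then the following are equivalent:
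\begin{enumerate}
\item $X$ is nuclear;
\item the majority cones of $X$ are exactly its closed total cones;
\item every closed total cone of $X$ is weighted.
\end{enumerate}
\end{thm}

Thus the representation holds in $\R^n$, $\R^{\mathbf N}$, and $C^\infty[0,1]$, and it fails in every infinite-dimensional Banach space. The proof is completed in Section \ref{sec:negative}. In this section we establish the positive part, which does not need metrizability.

\begin{thm}\label{thm:positive}
Let $X$ be a nuclear space whose open subsets are Lindel\"of, and let $C\subseteq X$ be a closed total cone. Then there is a Radon probability measure $\mu$ on $Y$ such that
\begin{equation}\label{eq:both}
C=\{x:\mu(G_x)\le1/2\}=\{x:\mu(G_x)\le\mu(G_{-x})\}.
\end{equation}
\end{thm}

For instance, this applies to the weakly closed total cones of a separable normed space, since weak topologies are nuclear. We need a definition and two auxiliary results.

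\begin{defi}
A seminorm $p$ on $X$ is \emph{admissible} if there is a symmetric Radon probability measure $\gamma$ on $Y$ whose Fourier transform $\widehat\gamma(x):=\int\cos\la x,y\ra\,d\gamma(y)$ is positive on $B_p$ and zero elsewhere.
\end{defi}

Positive multiples of admissible seminorms are admissible.

\begin{prop}\label{prop:construction}
Let $C$ be a total cone such that $D:=X\setminus C$ is a countable union of sets $z_n+B_{p_n}$, with each $p_n$ admissible. Then \eqref{eq:both} holds for some Radon probability measure $\mu$ on $Y$.
\end{prop}

\begin{proof}
If $D=\emptyset$, take $\mu=\delta_0$. Otherwise, allowing repetitions, let $n$ range over the positive integers. Let $\gamma_n$ witness the admissibility of $p_n$, and define
$$
d\mu_n(y):=(1-\sin\la z_n,y\ra)\,d\gamma_n(y),\qquad \mu:=\sum\nolimits_n2^{-n}\mu_n.
$$
These are probability measures, because each $\gamma_n$ is symmetric. Recall that $\frac2\pi\int_{1/T}^T\sin(ts)\,dt/t$ converges boundedly to $\sgn s$ as $T\to\infty$. Hence
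\begin{align*}
\mu_n(G_x)-\mu_n(G_{-x})&=\int\sgn\la x,y\ra\,\sin\la z_n,y\ra\,d\gamma_n(y)\\
&=\frac1\pi\lim_{T\to\infty}\int_{1/T}^T\bigl(\widehat\gamma_n(tx-z_n)-\widehat\gamma_n(-tx-z_n)\bigr)\frac{dt}t.
\end{align*}
If $x\in C$, then $tx\notin z_n+B_{p_n}$ for all $t>0$. The first term of the integrand vanishes, so the difference is nonpositive. If $x\in D$, then $-x\in C$ and the second term vanishes. The difference is then nonnegative, and it is positive if $x\in z_n+B_{p_n}$. Summing over $n$, we obtain
$$
C=\{x:\mu(G_x)\le\mu(G_{-x})\}.
$$
In particular, $\mu(G_x)\le1/2$ for $x\in C$.

It remains to exclude abstentions on $D$. Fix $x\in D$ and $n$. Since $x$ belongs to one of the balls which cover $D$, we have $x-z_n/t\in D$ for all large $t$. By totality $z_n-tx\in C$, so $tx\notin B_{p_n}$ and $\widehat\gamma_n(tx)=0$. Thus the law of $\la x,\cdot\ra$ under $\gamma_n$ has a compactly supported characteristic function, and therefore no atoms. It follows that $\mu(G_x)+\mu(G_{-x})=1$, whence $\mu(G_x)>1/2$.
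\end{proof}

Fix a smooth even function $g$ with $\int g^2=1$ which is positive on $(-1/2,1/2)$ and zero elsewhere, and set $h:=g*g$. Then $h$ is positive on $(-1,1)$ and zero elsewhere. Its Fourier transform is nonnegative and rapidly decreasing, and $h(0)=1$. So $h$ is the characteristic function of a symmetric random variable with finite moments of all orders. Let $(\xi_i)$ be independent copies of this variable.

\begin{lem}\label{lem:admissible}
Let $(y_i)$ be a sequence in a Banach space $Y_0$ which is continuously included in $Y$. Suppose that $\sum_i|\la x,y_i\ra|<\infty$ for all $x\in X$, and that $\sum_i\xi_iy_i$ converges almost surely in $Y_0$, after a fixed grouping of its terms into finite blocks. Then $p(x):=\sup_i|\la x,y_i\ra|$ is admissible, and $(X,p)$ is separable.
\end{lem}

\begin{proof}
The sum takes values in a separable subspace of $Y_0$. Hence its law $\gamma$ is Radon, and $\widehat\gamma(x)=\prod_ih(\la x,y_i\ra)$. If $p(x)\ge1$, then some factor vanishes, since the supremum defining $p(x)$ is attained. If $p(x)<1$, then all factors are positive, and so is the product, because $1-h(t)=O(t^2)$. Finally, $x\mapsto(\la x,y_i\ra)_i$ is an isometry from $(X,p)$ into $c_0$.
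\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
By the K\=omura--K\=omura theorem, see \cite[Chapter 11]{Pie}, $X$ embeds into a power of the space $s$ of rapidly decreasing sequences. The topology of $s$ is given by the seminorms $\sup_ii^k|x_i|$, and $i^kx_i=i^{-2}\cdot i^{k+2}x_i$. Hence $X$ has a base of neighborhoods of $0$ of the form $B_p$, where
$$
p(x)=\sup\nolimits_i\lambda_i|\la x,f_i\ra|,\qquad\lambda_i>0,\qquad\sum\nolimits_i\lambda_i<\infty,
$$
and all the $f_i$ lie in the polar of one neighborhood of $0$. Let $Y_0$ be the Banach space having this polar as its unit ball, and put $y_i:=\lambda_if_i$. Since $\E\sum_i\|\xi_iy_i\|<\infty$, Lemma \ref{lem:admissible} shows that $p$ is admissible. The open set $X\setminus C$ is covered by countably many translates of such neighborhoods contained in it, so Proposition \ref{prop:construction} applies.
\end{proof}

\section{Cones with no weighted representation}\label{sec:negative}

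Fix a compact nowhere dense set $T_1\subseteq(0,1)$ of positive Lebesgue measure, and let $T_2:=T_1+1$. Suppose that
$$
X=\R e_0\oplus\R e_1\oplus E.
$$
Given $W\subseteq E$, let $C_W$ be the complement of the set of all vectors $\lambda(e_0+te_1+x)$, with $\lambda>0$, $t\in\R$, and $x\in E$, such that
$$
t\notin T_1\cup T_2\qquad\text{or}\qquad(t,x)\in(0,1)\times W.
$$
This is a total cone, since it contains every vector whose $e_0$-coordinate is nonpositive. It is closed if $E$ is closed and $W$ is open in $E$.

\begin{thm}\label{thm:negative}
Let $X$ be a nonnuclear Fr\'echet space, decomposed as above with $E$ closed. Then $C_{B_p}$ is not weighted for some continuous seminorm $p$ on $E$.
\end{thm}

The proof requires four lemmas. The first one passes from votes to harmonic analysis.

\begin{defi}
A \emph{bump} on a subset $W$ of a vector space $E$ is a function $F:E\to\R$ which is positive on $W$, is zero on $E\setminus W$, and satisfies
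\begin{equation}\label{eq:BSE}
\Bigl|\sum\nolimits_kc_kF(x_k)\Bigr|\le\sup_{\ell\in E^\#}\Bigl|\sum\nolimits_kc_ke^{i\ell(x_k)}\Bigr|
\end{equation}
for all finite families of reals $c_k$ and vectors $x_k\in E$.
\end{defi}

Inequality \eqref{eq:BSE} is modelled on the Bochner--Schoenberg--Eberlein criterion for Fourier--Stieltjes transforms. It implies $|F|\le1$. We do not require $F$ to be continuous.

\begin{lem}\label{lem:bump}
If $C_W$ is weighted, then there is a bump on $W$.
\end{lem}

\begin{proof}
Let $\mu,a,b,q$ be as in Definition \ref{def:main}. For $x\in E$ and $t\in\R$, put
$$
w_x(t):=a\mu(G_v)+b\mu(G_{-v}),\qquad\text{where }v:=e_0+te_1+x.
$$
Set $Y^\pm:=\{y\in X^\#:\pm\la e_1,y\ra>0\}$. For $y\in Y^+\cup Y^-$, define
$$
s_y(x):=-\la e_0+x,y\ra/\la e_1,y\ra,
$$
so that $\la v,y\ra=\la e_1,y\ra(t-s_y(x))$. The remaining voters do not react to $t$. Therefore
\begin{equation}\label{eq:wx}
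w_x(t)=\kappa(x)+\nu_1(\{y:s_y(x)>t\})+\nu_2(\{y:s_y(x)<t\}),
\end{equation}
where $\kappa(x)$ does not depend on $t$, and
$$
\nu_1:=a\mu|_{Y^+}+b\mu|_{Y^-},\qquad\nu_2:=b\mu|_{Y^+}+a\mu|_{Y^-}.
$$
In particular, $w_x$ has bounded variation, so it is continuous outside a countable set.

We have $w_x>q$ on the dense set $\R\setminus(T_1\cup T_2)$, and $w_x\le q$ on $T_2$. Hence $w_x=q$ almost everywhere on $T_2$. For the same reason, $w_x=q$ almost everywhere on $T_1$ if $x\notin W$. If $x\in W$, then $w_x>q$ on $T_1$. Let $\varphi:=\mathbf 1_{T_1}-\mathbf 1_{T_2}$. Since $\int\varphi=0$, the function
$$
F(x):=\int w_x(t)\varphi(t)\,dt
$$
is positive on $W$ and zero elsewhere.

Now $\Phi(s):=\int_{-\infty}^s\varphi$ is Lipschitz and compactly supported. For every bounded finitely additive measure $\nu$ on a power set and every real function $s$ on the underlying set,
$$
\int\nu(s>t)\varphi(t)\,dt=\int\Phi(s)\,d\nu=-\int\nu(s<t)\varphi(t)\,dt.
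$$
Indeed, this is clear if $s$ takes finitely many values. In general we may assume that $\nu\ge0$, truncate $s$ to $[-1,3]$, and approximate it uniformly by such functions. The distribution functions then converge at their points of continuity. By \eqref{eq:wx}, it follows that
$$
F(x)=\int\Phi(s_y(x))\,d(\nu_1-\nu_2)(y).
$$
As $\Phi,\Phi'\in L_2(\R)$, we can write $\Phi(s)=\int\psi(\tau)e^{i\tau s}\,d\tau$ with $\psi\in L_1(\R)$. Each $s_y$ is affine on $E$. Hence, for every $y$, the function $x\mapsto\Phi(s_y(x))$ satisfies \eqref{eq:BSE} with the additional factor $\|\psi\|_1$ on the right. Integrating in $y$, we conclude that a small positive multiple of $F$ is a bump on $W$.
\end{proof}

For integers $1\le k\le N$, define the polynomial
$$
\Psi_{k,N}(t_1,\dots,t_N):=\sum_{S\subseteq\{1,\dots,N\},\ |S|\ge k}\ \prod_{j\in S}t_j\prod_{j\notin S}(1-t_j).
$$

\begin{lem}\label{lem:poly}
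Every monomial of $\Psi_{k,N}$ is a product of at least $k$ distinct variables, and the absolute values of the coefficients have sum at most $3^N$. On $[0,1]^N$, we have $0\le\Psi_{k,N}\le1$ and
$$
(t_1+\dots+t_N)(1-\Psi_{k,N})\le k.
$$
\end{lem}

\begin{proof}
The first sentence follows by expanding the products, since $\sum_S2^{N-|S|}\le3^N$. Let $\Sigma$ be the sum of independent Bernoulli variables $b_j$ with means $t_j$. Then $\Psi_{k,N}=\PP(\Sigma\ge k)$, and
$$
t_j\PP(\Sigma<k)\le t_j\PP(\Sigma-b_j<k)=\PP(b_j=1,\ \Sigma\le k).
$$
The sum over $j$ of the right-hand sides is $\E[\Sigma\mathbf 1_{\{\Sigma\le k\}}]\le k$.
\end{proof}

Given positive integers $A$ and $k$, write
$$
\Theta_{A,k}(t):=\Psi_{k,Ak}(t,\dots,t)=\sum\nolimits_{j=k}^{Ak}c_jt^j.
$$
Lemma \ref{lem:poly} gives $t(1-\Theta_{A,k}(t))\le1/A$ on $[0,1]$. Thus, for every complex $\rho$ with $|\rho|\le1$,
\begin{equation}\label{eq:Theta}
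|\rho|\bigl(1-\Theta_{A,k}(|\rho|^2)\bigr)\le A^{-1/2},\qquad\text{and}\qquad\sum\nolimits_j|c_j|\le3^{Ak}.
\end{equation}

\begin{lem}\label{lem:walk}
Let $F$ be a bump on $W$, and let $\zeta$ be a random vector with finitely many values such that $F(\zeta)\ge\varepsilon>0$. Put $A:=\lceil4/\varepsilon^2\rceil$ and $S_j:=\zeta_0+\sum_{i=1}^j(\zeta_i-\zeta_i')$, where the $\zeta_i$ and $\zeta_i'$ are independent copies of $\zeta$. Then, for every $k\ge1$,
$$
\max_{k\le j\le Ak}\PP(S_j\in W)\ge\frac\varepsilon2\,3^{-Ak}.
$$
\end{lem}

\begin{proof}
Set $\rho(\ell):=\E e^{i\ell(\zeta)}$, so that $\E e^{i\ell(S_j)}=\rho(\ell)|\rho(\ell)|^{2j}$. By \eqref{eq:BSE} and \eqref{eq:Theta},
$$
\Bigl|\E F(\zeta)-\sum\nolimits_{j=k}^{Ak}c_j\E F(S_j)\Bigr|\le A^{-1/2}\le\varepsilon/2.
$$
The claim follows from $\E F(\zeta)\ge\varepsilon$ and $|\E F(S_j)|\le\PP(S_j\in W)$.
\end{proof}

\begin{lem}\label{lem:volume}
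Let $p$ be a continuous seminorm on a Fr\'echet space $E$, and suppose that there is a bump on $B_p$. Then there are a continuous seminorm $p'\ge p$ and a constant $c$ such that
$$
\left(\frac{\vol(B_{p'}\cap L)}{\vol(B_p\cap L)}\right)^{1/n}\le\frac c{\sqrt n}
$$
for every $n\ge1$ and every $n$-dimensional subspace $L$ on which $p$ is a norm.
\end{lem}

\begin{proof}
Let $F$ be the bump. By Baire's theorem, there is $\varepsilon>0$ such that the closure of $H:=\{F\ge\varepsilon\}$ contains a set $z+B_{p'}$, where $p'\ge p$ is a continuous seminorm. Since $H\subseteq B_p$, we have $p(z)\le1$. Put $A:=\lceil4/\varepsilon^2\rceil$.

Fix $L$, and let $v$ be uniformly distributed on the bounded symmetric set $V:=B_{p'}\cap L$, with density $f$. We first bound the density of a sum of $m\ge2$ independent copies of $v$, as in \cite{BC}. Let $m':=m/(m-1)$. The sharp Hausdorff--Young inequality \cite{Bec} states that $\|\widehat f\|_m\le(m'^{1/m'}/m^{1/m})^{n/2}\|f\|_{m'}$ for the transform with kernel $e^{-2\pi ix\cdot\omega}$. Hence
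\begin{equation}\label{eq:density}
\|f^{*m}\|_\infty\le\|\widehat f\|_m^m\le\left(\frac{m'^{\,m-1}}m\right)^{n/2}\|f\|_{m'}^m\le\frac{(e/m)^{n/2}}{\vol V}.
\end{equation}

Partitioning $V$ into finitely many small Borel sets, we find a function $\zeta=\zeta(v)$ with finitely many values, all in $H$, such that
$$
p(\zeta-z-v)\le1/(2An+1).
$$
Apply Lemma \ref{lem:walk} with $k=n$. If $n\le j\le An$ and $S_j\in B_p$, then the corresponding vector $v_0+\sum_{i=1}^j(v_i-v_i')$ belongs to $3B_p\cap L$. By symmetry, this vector has density $f^{*(2j+1)}$. Thus \eqref{eq:density} gives
$$
\frac\varepsilon2\,3^{-An}\le3^n\Bigl(\frac en\Bigr)^{n/2}\,\frac{\vol(B_p\cap L)}{\vol V}.
$$
Take $n$-th roots, noting that $\varepsilon$ and $A$ do not depend on $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
Suppose that all the cones $C_{B_p}$ are weighted. We show that $E$, and hence $X$, is nuclear. For continuous seminorms $p'\ge p$ on $E$, consider the Kolmogorov diameters
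$$
d_n(p',p):=\inf\{d>0:B_{p'}\subseteq dB_p+L_0\text{ for some subspace }L_0\text{ with }\dim L_0\le n\}.
$$
By Mityagin's criterion, see \cite[Chapter 9]{Pie}, $E$ is nuclear if for every $p$ and every integer $r\ge1$ there is $p'$ such that $d_{n-1}(p',p)=O(n^{-r})$.

Fix $p$ and $r$. By Lemma \ref{lem:bump}, we can apply Lemma \ref{lem:volume} successively $2r+2$ times. Multiplying the resulting inequalities, we obtain $p'\ge p$ and $c$ such that
\begin{equation}\label{eq:fast}
\bigl(\vol(B_{p'}\cap L)/\vol(B_p\cap L)\bigr)^{1/n}\le cn^{-r-1}
\end{equation}
whenever $\dim L=n$ and $p$ is a norm on $L$.

Let $0<d<d_{n-1}(p',p)$. Choose $x_1,\dots,x_n\in B_{p'}$ inductively, so that each $x_j$ has $p$-distance at least $d$ from the span of its predecessors. The Hahn--Banach theorem provides linear functionals $f_j$ with $|f_j|\le p$, $f_j(x_j)\ge d$, and $f_j(x_i)=0$ for $i<j$. The matrix $(f_j(x_i))$ is triangular, with determinant at least $d^n$. So the $f_j$ are coordinates on $L:=\mathrm{span}\{x_1,\dots,x_n\}$, and $p$ is a norm there. In these coordinates, $B_p\cap L$ lies in $[-1,1]^n$, while $B_{p'}\cap L$ contains the convex hull of the $\pm x_j$, whose volume is at least $(2d)^n/n!$. By \eqref{eq:fast}, we get $d/n\le cn^{-r-1}$. Therefore $d_{n-1}(p',p)\le cn^{-r}$.
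\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) $\implies$ (ii). A nuclear Fr\'echet space is separable and metrizable. Hence every closed total cone is a majority cone, by Theorem \ref{thm:positive}. Conversely, a majority cone is total because $G_x\cap G_{-x}=\emptyset$. It is closed by Fatou's lemma, because $x_n\to x$ implies $G_x\subseteq\liminf_nG_{x_n}$.

(ii) $\implies$ (iii). Majority cones are weighted.

(iii) $\implies$ (i). A nonnuclear space is infinite-dimensional, so it has a closed subspace $E$ of codimension two. Apply Theorem \ref{thm:negative}.
\end{proof}

\begin{rmk}
If $X$ is an infinite-dimensional Banach space, then one can take for $W$ the open unit ball of $E$. Indeed, the conclusion of Lemma \ref{lem:volume} fails when $p'$ is equivalent to $p$. On the other hand, completeness cannot be dropped from (iii) $\implies$ (i). In a normed space of countably infinite Hamel dimension, every closed total cone is weighted: apply Theorem \ref{thm:positive} to the finest locally convex topology, which is nuclear and makes $X$ a countable union of finite-dimensional subspaces.
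\end{rmk}

\section{Applications in Decision Theory}\label{sec:appl}

Let $\Delta(Z)$ be the set of Borel probability measures on a nonempty separable metric space $Z$, with the topology of weak convergence. By a \emph{preference} we mean a complete binary relation $\succeq$ on $\Delta(Z)$ which satisfies the independence axiom:
$$
P\succeq Q\iff\lambda P+(1-\lambda)R\succeq\lambda Q+(1-\lambda)R
$$
for all lotteries $P,Q,R$ and all $\lambda\in(0,1)$. Transitivity is not assumed. A preference is \emph{continuous} if its graph is closed.

We call $\succeq$ a \emph{majority relation} if there is a Borel probability measure $\mu$ on $\mathrm C_b(Z)$ such that
\begin{equation}\label{eq:majrel}
P\succeq Q\iff\mu(\{u:\E_P[u]<\E_Q[u]\})\le1/2.
\end{equation}
We call it \emph{weighted} if there are a finitely additive probability $\mu$ on the set of all affine functions $U:\Delta(Z)\to\R$ and reals $a,b,q$ such that
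$$
P\succeq Q\iff a\mu(\{U:U(P)<U(Q)\})+b\mu(\{U:U(P)>U(Q)\})\le q.
$$

Let $X$ be the space of finite signed Borel measures on $Z$ with total mass zero. Every element of $X$ is a positive multiple of a difference of lotteries. Preferences correspond to total cones $C\subseteq X$ through
$$
P\succeq Q\iff P-Q\in C,
$$
see \cite[Example 4.1]{LP}. An affine function on $\Delta(Z)$ induces a linear functional on $X$, so the cone of a weighted preference is weighted. For the positive results, we pair $X$ with the utilities which vanish at a fixed prize.

\begin{thm}\label{thm:finite}
If $Z$ is finite, then the majority relations on $\Delta(Z)$ are exactly the continuous preferences. If $Z$ is infinite, then some continuous preference is not weighted.
\end{thm}

\begin{proof}
Suppose that $Z$ is finite, and let $P_0$ be the uniform lottery. For small $x$, we have $x\in C$ if and only if $P_0+x\succeq P_0$. Hence a preference is continuous exactly when its cone is closed, and Theorem \ref{thm:main} applies.

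If $Z$ is infinite, choose pairwise disjoint open sets containing points $z_*,z_0,z_1,\dots$, respectively. For $n\ge0$, let $u_n:Z\to[0,1]$ be continuous, equal to $1$ at $z_n$, and zero outside the corresponding open set. Define $e_n:=\delta_{z_n}-\delta_{z_*}$,
$$
E:=\{x\in X:\la x,u_0\ra=\la x,u_1\ra=0\},\qquad p(x):=\sum\nolimits_{n\ge2}n^{-1/4}|\la x,u_n\ra|,
$$
and $W:=B_p\cap E$. Since $\sum_n|\la P-Q,u_n\ra|\le2$, the series for $p(P-Q)$ converges uniformly. So $p(P-Q)$ is continuous in $(P,Q)$. Membership of $x$ in $C_W$ is a closed condition on the triple $(\la x,u_0\ra,\la x,u_1\ra,p(x))$. Hence $C_W$ defines a continuous preference.

Suppose that it is weighted. Apply Lemmas \ref{lem:bump} and \ref{lem:volume} to $E$ with the total variation norm, and choose $M$ with $p'\le M\|\cdot\|_{\mathrm{TV}}$. On $L:=\mathrm{span}\{e_2,\dots,e_{n+1}\}$, we have $p'\le2M(n+1)^{1/4}p$. Therefore
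$$
\frac1{2M(n+1)^{1/4}}\le\frac c{\sqrt n}
$$
for all $n$, which is impossible.
\end{proof}

The same definitions make sense for the finitely supported lotteries on an arbitrary nonempty set $Z$. In that case we take $\mu$ in \eqref{eq:majrel} on $\R^Z$ with the product topology. Call a preference \emph{finitely continuous} if its restriction to $\Delta(Z_0)$ is continuous for every finite $Z_0\subseteq Z$.

\begin{thm}\label{thm:simple}
If $Z$ is countable, then every finitely continuous preference over finitely supported lotteries on $Z$ is a majority relation. If $Z$ is uncountable, then some such preference is not weighted.
\end{thm}

\begin{proof}
Now $X$ consists of finitely supported measures, and finite continuity means that the finite-dimensional sections of $C$ are closed. If $Z$ is countable, then $C$ is closed in the finest locally convex topology of $X$, by \cite{KK}. Theorem \ref{thm:positive} applies to this topology.

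If $Z$ is uncountable, complete two independent vectors $e_0,e_1$ to a Hamel basis of $X$, and let the remaining basis vectors $e_\alpha$ span $E$. Put $W:=\{\sum_\alpha x_\alpha e_\alpha:\sum_\alpha|x_\alpha|<2\}$. The finite-dimensional sections of $C_W$ are closed. If $C_W$ were weighted, there would be a bump $F$ on $W$, and hence $\varepsilon>0$ such that $F(e_\alpha)\ge\varepsilon$ for infinitely many $\alpha$. Let $\zeta$ be uniformly distributed on $n$ of these vectors. For $j\ge1$, the event $S_j\in W$ requires two of the $2j+1$ draws to coincide. Its probability tends to $0$ as $n\to\infty$, contradicting Lemma \ref{lem:walk} with $k=1$.
\end{proof}

Finally, we determine how much regularity restores the representation for monetary lotteries. Let $Z=[0,1]$. For $\theta\in[0,1]$ and $x\in X$, define
$$
\|x\|_\theta:=\sup\bigl\{\la x,u\ra:u\in C^1[0,1],\ |u'|\le1,\ |u'(s)-u'(t)|\le2|s-t|^\theta\text{ for }s\ne t\bigr\}.
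$$
Writing $f_x(t):=x([0,t])$, we have $\|x\|_0=\int_0^1|f_x|$. Thus $\|P-Q\|_0$ is the Wasserstein distance.

Call a preference \emph{$\theta$-Lipschitz} if, whenever $Q\succ P$, there is $\kappa>0$ such that
$$
(1-\lambda)Q+\lambda Q'\succ(1-\lambda)P+\lambda P'
$$
for all lotteries $P',Q'$ and all $\lambda\in[0,1)$ with $\lambda\|P'-Q'\|_\theta<\kappa(1-\lambda)$. For $\theta=0$, this is the Lipschitz condition introduced for preorders by Ok and Weaver \cite{OW}. Every $x\in X$ has the form $\frac\lambda{1-\lambda}(P'-Q')$, so a preference is $\theta$-Lipschitz exactly when its cone is $\|\cdot\|_\theta$-closed.

\begin{thm}\label{thm:threshold}
If $\theta\in(0,1]$, then every $\theta$-Lipschitz preference on $\Delta([0,1])$ is a majority relation. On the other hand, some $0$-Lipschitz preference is not weighted.
\end{thm}

For the endpoint $\theta=0$ we combine the polynomials of Section \ref{sec:negative} over many scales. A dyadic interval has \emph{level} $j$ if its length is $2^{-j}$. Given a dyadic interval $I$ with endpoints $I^-,I^+$ and midpoint $I^\circ$, put
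$$
\eta_I:=\delta_{I^-}-2\delta_{I^\circ}+\delta_{I^+}.
$$
Then $\|\eta_I\|_{\mathrm{TV}}=4$, and $f_{\eta_I}$ is the Haar function of $I$, with values $\pm1$ on its two halves.

\begin{lem}\label{lem:haar}
Let $\varepsilon\in(0,1]$ and $M>0$. There are a finite set $\mathcal I$ of dyadic intervals of positive levels, a probability vector $(\alpha_I)_{I\in\mathcal I}$, and a finitely supported real family $(\beta_m)_{m\in\mathbf Z^{\mathcal I}}$ such that
$$
\sup_{\omega\in\R^{\mathcal I}}\Bigl|\sum\nolimits_I\alpha_Ie^{i\omega_I}-\sum\nolimits_m\beta_me^{im\cdot\omega}\Bigr|<\varepsilon,
$$
and such that $\sum_Im_I=1$ and $\|\sum_Im_I\eta_I\|_0\ge M$ whenever $\beta_m\ne0$.
\end{lem}

\begin{proof}
\textsc{One level.} Fix an integer $A\ge9/\varepsilon^2$ and a negative integer power $c$ of $2$ such that $144^A\cdot2Ac\le1/4$. For every $j$ such that $k:=c2^j\ge1$, define
$$
\rho_j(\omega):=2^{-j}\sum\nolimits_{|I|=2^{-j}}e^{i\omega_I},\qquad t_j:=\Theta_{A,k}(|\rho_j|^2).
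$$
Then $t_j$ is a trigonometric polynomial with real coefficients and values in $[0,1]$. Each of its frequencies is supported on level $j$ and has coordinate sum zero. By \eqref{eq:Theta},
\begin{equation}\label{eq:rhoj}
|\rho_j|\le\varepsilon/3+t_j.
\end{equation}
Obtain $\tilde t_j$ from $t_j$ by deleting the terms whose frequency has fewer than $k$ nonzero coordinates.

Let $k\le l\le Ak$. The coefficients of $|\rho_j|^{2l}$ form the law of the signed count of $2l$ independent uniform draws from level $j$, half of them counted positively and half negatively. An interval drawn exactly once gives a nonzero coordinate. If fewer than $k$ intervals are drawn exactly once, then at most $3l/2$ distinct intervals are drawn. In that case at least $k/2$ draws repeat an earlier one. Given the past, each draw is a repetition with probability at most $2l/2^j\le2Ac$. By a union bound, the deleted coefficients of $|\rho_j|^{2l}$ have sum at most $4^{Ak}(2Ac)^{k/2}$. Together with \eqref{eq:Theta}, this gives
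\begin{equation}\label{eq:trunc}
\|t_j-\tilde t_j\|_\infty\le12^{Ak}(2Ac)^{k/2}\le2^{-k},
\end{equation}
which tends to $0$ as $j\to\infty$.

\medskip

\textsc{Many levels.} Choose a positive integer $d$ with $\frac c6\sqrt{cd/2}\ge M$, and then an integer $N\ge3(d+1)/\varepsilon$. Let $\mathcal J$ be a set of $N$ consecutive levels, and let $\mathcal I$ consist of all intervals of these levels. Put
$$
\rho:=\frac1N\sum\nolimits_{j\in\mathcal J}\rho_j,\qquad R:=\rho\cdot\Psi_{d+1,N}\bigl((\tilde t_j)_{j\in\mathcal J}\bigr).
$$
By \eqref{eq:rhoj} and Lemma \ref{lem:poly},
$$
|\rho|\bigl(1-\Psi_{d+1,N}((t_j)_{j\in\mathcal J})\bigr)\le\frac\varepsilon3+\frac{d+1}N\le\frac{2\varepsilon}3.
$$
The polynomial $\Psi_{d+1,N}$ is now fixed. Hence \eqref{eq:trunc} shows that $\|\rho-R\|_\infty<\varepsilon$ if $\min\mathcal J$ is large enough. Let $(\alpha_I)$ and $(\beta_m)$ be the coefficients of $\rho$ and $R$.

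Suppose that $\beta_m\ne0$. Then $m$ is the sum of a unit vector and of one frequency of $\tilde t_j$ for each of at least $d+1$ distinct levels $j$. So $\sum_Im_I=1$. Moreover, there are $d$ levels $j$ on each of which $m$ has at least $c2^j$ nonzero coordinates. Let $\chi$ be the sum of the indicator functions of the intervals $I$ of these $d$ levels with $m_I\ne0$. Then $\chi\le d$ almost everywhere and $\int\chi\ge cd$. Consequently, $\chi\ge cd/2$ on a set of measure at least $c/2$.

The dyadic square function of $f:=\sum_Im_If_{\eta_I}$ is $S(f)=(\sum_Im_I^2\mathbf 1_I)^{1/2}\ge\sqrt\chi$. Burkholder's inequality \cite[Theorem 3.1]{Bur} states that $\lambda\,|\{S(f)\ge\lambda\}|\le3\|f\|_1$ for all $\lambda>0$. Taking $\lambda=\sqrt{cd/2}$, we conclude that $\|\sum_Im_I\eta_I\|_0=\|f\|_1\ge M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\textsc{Case $\theta>0$.} Pair $X$ with the Banach space $Y_0:=\{u\in C[0,1]:u(0)=0\}$. Let $\Lambda_I$ be the tent function of height one over the dyadic interval $I$, and let $y_*(t):=t$. Every $u\in Y_0$ has the uniformly convergent Faber--Schauder expansion
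$$
u=u(1)y_*+\sum\nolimits_I\Bigl(u(I^\circ)-\frac{u(I^-)+u(I^+)}2\Bigr)\Lambda_I.
$$
If $u$ is as in the definition of $\|\cdot\|_\theta$, then $|u(1)|\le1$ and the coefficient of $\Lambda_I$ has modulus at most $|I|^{1+\theta}$. Put $y_I:=|I|^{\theta/2}\Lambda_I$, and let $p(x)$ be the supremum of $|\la x,y_*\ra|$ and of all the $|\la x,y_I\ra|$. Then
$$
\|x\|_\theta\le\Bigl(1+\sum\nolimits_{j\ge0}2^{-j\theta/2}\Bigr)p(x).
$$
Tents of the same level do not overlap. Hence $\sum_I|\la x,y_I\ra|<\infty$ for all $x\in X$, and for $r>2/\theta$,
$$
\sum_{j\ge0}\E\Bigl\|\sum_{|I|=2^{-j}}\xi_Iy_I\Bigr\|_\infty\le\sum_{j\ge0}2^{-j\theta/2}\,2^{j/r}\,(\E|\xi_1|^r)^{1/r}<\infty.
$$
By Lemma \ref{lem:admissible}, $p$ is admissible and $(X,p)$ is separable. The complement of the cone of a $\theta$-Lipschitz preference is $p$-open, so it is a countable union of open $p$-balls. Proposition \ref{prop:construction} now gives \eqref{eq:majrel}, with a measure which is by construction a Borel measure on $Y_0$.

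\medskip

\textsc{Case $\theta=0$.} Define
$$
E:=\Bigl\{x\in X:\int_0^{1/2}f_x=\int_{1/2}^1f_x=0\Bigr\},\qquad W:=\{x\in E:\|x\|_0<1\},
$$
and choose $e_0,e_1$ spanning a complement of $E$. The cone $C_W$ is total and $\|\cdot\|_0$-closed, so it defines a $0$-Lipschitz preference. Suppose that this preference is weighted. By Lemma \ref{lem:bump}, there is a bump $F$ on $W$.

The space $E$ is complete for the total variation norm, which dominates $\|\cdot\|_0$. By Baire's theorem, there are $\varepsilon,r>0$ and $z\in E$ such that the total variation closure of $H:=\{F\ge\varepsilon\}$ contains the closed ball of center $z$ and radius $4r$. In particular, $\|z\|_0\le1$, and $z+r\eta_I$ lies in this closure for every $I$ of positive level.

Apply Lemma \ref{lem:haar} with $M=3/r$. Choose $x_I\in H$ so close to $z+r\eta_I$ that
$$
\Bigl\|\sum\nolimits_Im_Ix_I-z-r\sum\nolimits_Im_I\eta_I\Bigr\|_0\le1
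$$
for each of the finitely many $m$ with $\beta_m\ne0$. This is possible because $\sum_Im_I=1$. For these $m$ we have $\|\sum_Im_Ix_I\|_0\ge1$, so that $F(\sum_Im_Ix_I)=0$. Using \eqref{eq:BSE} with $\omega_I=\ell(x_I)$, we obtain
$$
\varepsilon\le\sum\nolimits_I\alpha_IF(x_I)-\sum\nolimits_m\beta_mF\Bigl(\sum\nolimits_Im_Ix_I\Bigr)<\varepsilon,
$$
a contradiction.
\end{proof}

\begin{rmk}
Since \eqref{eq:both} holds in all our constructions, the positive statements of this section are valid also for relative majority. The utilities in Theorem \ref{thm:threshold} are continuous, but we do not claim that they can be taken increasing when the preference is monotone.
\end{rmk}

\end{document}
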